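# LOWER BOUNDS FOR QUASI-NEWTON METHODS WITH SECANT UPDATES OF $A^{-1}R$ FACTORIZATIONS ON GRIDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The quasi-Newton methods of Martínez keep an approximate Jacobian in the form $A^{-1}R$, with $(A,R)$ in a linear manifold $S$ chosen by the user. Their convergence theorem assumes that $S$ represents the Jacobians near the solution. We bound the dimension of such a manifold for semilinear nearest-neighbor difference equations on a $d$-dimensional cubic grid with $n$ points. Suppose that, in some fixed pair of bases, $R$ is triangular or has small bandwidth on one side of the diagonal. Then $\dim S=\Omega(n^{3/2})$ for $d=2$, and $\dim S\ge n^{2-1/d}/(\log n)^{O(1)}$ for fixed $d\ge3$. For unrestricted $R$, the same bounds hold for $\dim S$ plus the operation count of sparse Gaussian elimination on $R$. The manifold need not be defined by a sparsity pattern. In this measure of cost, and when the Jacobian at the solution is positive definite, Chadee's method with nested dissection is optimal up to a constant for $d=2$ and up to logarithmic factors for $d\ge3$.

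## 1. INTRODUCTION

Let $x^*$ be a solution of a system of $n$ nonlinear equations

$$F(x)=0 \tag{1.1}$$

whose Jacobian $J(x)$ is large and sparse. A quasi-Newton method moves from $x$ to $x_+=x-B^{-1}F(x)$. It then corrects $B$ so that $B_+s=y$, where $s=x_+-x$ and $y=F(x_+)-F(x)$.

Schubert's correction [19] preserves sparsity, but each new matrix has to be factored. Dennis and Marwil [7] avoided this by correcting a triangular factor, with periodic restarts. Johnson and Austria [12] removed the restarts by correcting $L^{-1}$ and $U$ together, and Chadee [5] gave a sparse version of their method. The price is the fill in $L^{-1}$.

Martínez [16] placed these methods in one family, with that of Dennis and Marwil as a limit case. One chooses two linear manifolds (affine spaces) $S_A$ and $S_R$ of matrices and writes $B=A^{-1}R$. The new pair $(A_+,R_+)$ is the orthogonal projection of $(A,R)$ on

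$$\{(A',R')\in S_A\times S_R:\ R's=A'y\}. \tag{1.2}$$

He proved local q-superlinear convergence under the following hypotheses [16, Theorems 3.1 and 3.2]. The Jacobian is nonsingular and Hölder continuous at $x^*$. The matrices near $J(x^*)$ have a factorization $A^{-1}R$ that is Lipschitz at $J(x^*)$. Finally, for $x,z$ near $x^*$,

$$\text{the factors of }\int_0^1J(x+\tau(z-x))\,d\tau\ \text{ belong to } S=S_A\times S_R. \tag{1.3}$$

These hypotheses leave great freedom in the choice of $S$. Sections 1, 4 and 5 of [16] propose using it to design factorizations adapted to particular sparse structures. One would like $S$ to have small dimension, and systems with matrix $R$ to be easy to solve.

In this paper we show how far the two aims can be reconciled for semilinear difference equations on a $d$-dimensional grid. We measure the cost of a method by $\dim S+\varphi(S)$. Here $\varphi(S)$ is the operation count of sparse elimination on $R$ after the most favorable fixed changes of basis, which are not charged. For fixed $d$ and large $n$, we prove that (1.3) implies

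$$\dim S+\varphi(S)\ \ge\ \begin{cases}c\,n^{3/2},& d=2,\\ n^{2-1/d}/(\log n)^{c_d},& d\ge3.\end{cases} \tag{1.4}$$

If $J(x^*)$ is positive definite, Chadee's method attains $O(n^{2-1/d})$. Factoring the Jacobian by nested dissection [9] takes $O(n^{3/2})$ operations for $d=2$ and $O(n^2)$ for $d=3$. Thus, in this measure, no member of the family gains more than a constant factor over refactoring in the plane. In three dimensions the best gain is $n^{1/3}$, up to logarithms.

The later convergence theory [17, 18] and explicit rates such as those of [13] do not address this question. The closest results we know are the lower bounds for elimination on grids of George [9], Hoffman, Martin and Rose [11], and Lipton, Rose and Tarjan [14], and the studies of the fill in $L^{-1}$ by Bridson and Tang [4] and Benzi and Tůma [2]. These compare orderings by counting nonzero entries.

Such counts cannot give (1.4), since a manifold of small dimension may consist of dense matrices. Example 3 shows that this really happens: a Jacobian with $n^2/2$ nonzero off-diagonal entries admits a method with $\dim S<4n$ and $\varphi(S)=0$. We know of no earlier superlinear lower bound for general manifolds in this family.

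Our proof differentiates the equation $AJ=R$ with respect to the diagonal of $J$. This produces pairs in the span of $S$ that behave like solutions of the difference equation with a point source. We prove that many of them are independent by following the sources along diagonal lines of the grid. One application of this argument settles $d=2$. For $d\ge3$ we apply it $O(\log\log n)$ times.

### NOTATION

$M[T]$ is the submatrix formed by the columns of $M$ with indices in $T$, and $M[v]$ is a single column.

$1_w$ is the unit row vector with index $w$.

$e_1,\dots,e_d$ are the unit vectors of the lattice $\mathbb Z^d$.

For subspaces $Z,H$ of a vector space, $\delta(Z\mid H)=\dim(Z+H)-\dim H$. This quantity is subadditive in $Z$ and nonincreasing in $H$, and $\delta(Z\mid H)\le\delta(Z\mid G)+\delta(G\mid H)$.

Unspecified constants depend only on $d$.

## 2. THE COST OF A METHOD IN THE FAMILY

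Let $d\ge2$, $V=\{1,\dots,k\}^d$, $n=k^d$ and $p=k^{d-1}$. Let $K$ be any real matrix indexed by $V$ such that, for $v\ne w$, we have $K_{vw}\ne0$ exactly when $v$ and $w$ are at distance one. We consider

$$F(x)=Kx+(g_v(x_v))_{v\in V},\qquad g_v\in C^2,\quad g_v''(x_v^*)\ne0. \tag{2.1}$$

The usual discretization of $-\Delta u+e^u=f$ is an example. The Jacobians have the form

$$J_t=K+\operatorname{diag}(t).$$

When $x$ runs through a neighborhood of $x^*$, the vector $t$ runs through a set with nonempty interior.

We call a linear manifold $S\subset\mathbb R^{n\times n}\times\mathbb R^{n\times n}$ **admissible** if, for all $t$ in some nonempty open set, there is $(A,R)\in S$ with $A$ nonsingular and $AJ_t=R$. Taking $z=x$ shows that (1.3) implies admissibility. The lower bounds use no other hypothesis of [16], and $S$ need not be a product.

Two numbers describe the difficulty of solving with $R$. In both definitions, $P$ and $Q$ range over all nonsingular matrices. They may depend on $K$ and $S$, but not on the pair $(A,R)$.

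The **bandwidth** $h(S)$ is the least $h\ge0$ such that, for some $P,Q$,

$$(PRQ)_{il}=0\quad\text{whenever } l>i+h \text{ and } (A,R)\in S. \tag{2.2}$$

Both upper and lower triangular structures have bandwidth zero, since $P$ and $Q$ may reverse the order of the indices.

Given $P,Q$, form a directed graph with an arc $i\to l$, $i\ne l$, whenever $(PRQ)_{il}$ is not identically zero on $S$. Add the fill, that is, close the graph under the rule

$$i\to j\to l,\quad j<\min(i,l),\quad i\ne l\qquad\Longrightarrow\qquad i\to l. \tag{2.3}$$

Let $\ell_j$ and $u_j$ be the numbers of in-neighbors and out-neighbors of $j$ that are greater than $j$. Then $\sum_j\ell_ju_j$ is the usual count of multiply-add operations in sparse Gaussian elimination. The **elimination cost** $\varphi(S)$ is its minimum over $P,Q$. This includes a minimum over all pivot orders.

**EXAMPLE 1.** *Schubert's method.* Here $S_A=\{I\}$, and $S_R$ consists of the matrices with the pattern of the grid. Thus $\dim S=O(n)$. The lexicographic order gives $h(S)\le p$, and nested dissection gives $\varphi(S)=O(p^3)$.

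**EXAMPLE 2.** *Chadee's method with nested dissection.* Cut the grid by a middle hyperplane orthogonal to a longest side. Repeat in the two remaining boxes, and number each separator after the boxes it separates. The separators of the boxes containing a given point $v$ have at most

$$d\sum_{i\ge0}(k/2^i)^{d-1}\le2dp$$

points in all. If $J_t=LU$, then column $v$ of $L^{-1}$ and row $v$ of $U$ vanish outside these separators (compare [2, 4]).

Let these triangular patterns define $S_A$ and $S_R$. Then

$$h(S)=\varphi(S)=0,\qquad \dim S\le4dnp=4d\,n^{2-1/d}. \tag{2.4}$$

If $J(x^*)$ is positive definite, the factors exist and are smooth near $J(x^*)$. The hypotheses of [16] then hold.

**EXAMPLE 3.** *A small manifold of dense matrices.* In this example only, $K$ is not a grid matrix. Let $n$ be even, let $f_i=(-1)^i$, and put

$$K_{il}=\frac{f_i-f_l}{i-l}\quad(i\ne l),\qquad K_{ii}=0.$$

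This matrix has $n^2/2$ nonzero entries. We use the classical displacement structure of such matrices [10].

Let $\Delta=\operatorname{diag}(1,\dots,n)$, and let $\mathbf e$ be the vector of ones. Let $\Gamma$ have the two rows $\mathbf e^T,f^T$, and let $E$ have the two columns $f,-\mathbf e$. Then $\Delta J_t-J_t\Delta=E\Gamma$ for every $t$.

For a $2\times n$ matrix $M$, let $\mathcal K(M)$ be the square matrix with block rows $M\Delta^a$, $0\le a<n/2$. The matrix $\mathcal K(\Gamma)$ is nonsingular. Indeed, a dependence among its rows gives polynomials $\alpha,\beta$ of degree less than $n/2$ with $\alpha(i)+(-1)^i\beta(i)=0$ for $1\le i\le n$. This forces $\alpha+\beta=\alpha-\beta=0$.

If $J_t$ is nonsingular and $M=\Gamma J_t^{-1}$, then

$$M\Delta^aJ_t=\Gamma\Delta^a+\sum_{b=0}^{a-1}(M\Delta^{a-1-b}E)\,\Gamma\Delta^b.$$

Hence $\mathcal K(M)J_t=T\mathcal K(\Gamma)$, where $T$ is block lower triangular Toeplitz, with $2\times2$ blocks and identity blocks on the diagonal. In particular $\mathcal K(M)$ is nonsingular.

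Let $S_A$ consist of all matrices $\mathcal K(M)$, and $S_R$ of all matrices $T\mathcal K(\Gamma)$ with $T$ of this form. Then

$$\dim S=2n+4(n/2-1)<4n,\qquad h(S)=\varphi(S)=0.$$

If $J(x^*)$ is nonsingular, the smooth factorization $A=\mathcal K(\Gamma J^{-1})$, $R=AJ$ satisfies the hypotheses of [16].

## 3. LOWER BOUNDS ON THE DIMENSION

We return to the grid. Let $S$ be admissible, let $h=h(S)$, and let $\mathcal L$ be the linear span of $S$. Put $N=\dim\mathcal L\le\dim S+1$.

Replacing each $(A,R)$ by $(PA,PR)$, we may assume that $P=I$ in (2.2). Let $C_j$ consist of the first $j$ rows of $Q^{-1}$. For $j>h$ and all $(A,R)\in\mathcal L$,

$$\text{the first } j-h \text{ rows of } R \text{ lie in the row space of } C_j. \tag{3.1}$$

For $W\subset V$, define a linear map on $\mathcal L$ by

$$\Phi_W(t)(A,R)=(AJ_t-R)[V\setminus W].$$

Outside a proper algebraic set of vectors $t$, the matrix $J_t$ is nonsingular, and each of the finitely many maps $\Phi_W(t)$ and matrices $(C_jJ_t^{-1})[T]$ has its maximum rank over $t$. By admissibility we can fix such a $t$ together with a pair

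$$(A_0,R_0)\in S,\qquad A_0\text{ nonsingular},\qquad A_0J_t=R_0.$$

From now on $J=J_t$. The choice of $t$ is used through the following standard fact, familiar from the theory of matrix spaces of bounded rank [8].

**LEMMA 3.1.** *Let $\Phi(\tau)$ be a smooth matrix function of constant rank near $\tau=0$. Then $\Phi'(0)$ maps the kernel of $\Phi(0)$ into the range of $\Phi(0)$.*

**PROOF.** Since the rank is constant, each kernel vector extends to a smooth $\xi(\tau)$ with $\Phi(\tau)\xi(\tau)=0$. Differentiation gives $\Phi'(0)\xi(0)=-\Phi(0)\xi'(0)$. ∎

For $W\subset V$ and $v\in V$, define

$$Z_v(W)=\{A[v]:\ (A,R)\in\ker\Phi_W(t)\}\subset\mathbb R^n.$$

These are the possible values of column $v$ when the equation $AJ=R$ is imposed only outside $W$. The spaces $Z_v(W)$ increase with $W$.

**LEMMA 3.2.** *If $w\notin W$ and $z\in Z_w(W)$, there is $(A',R')\in\mathcal L$ such that $A'J-R'$ agrees with $z1_w$ in all columns outside $W$. Moreover,*

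$$\sum_{w\notin W}\dim Z_w(W)\le N. \tag{3.2}$$

**PROOF.** The derivative of $AJ_t-R$ with respect to $t_w$ is $A[w]1_w$. The first assertion therefore follows from Lemma 3.1. It shows that the range of $\Phi_W(t)$ contains the direct sum of the spaces $Z_w(W)1_w$, which gives (3.2). ∎

Call $V_a=\{v\in V:v_1=a\}$ a **layer**. Let $m$ be an integer with $h<m\le p$, to be chosen later. As $j$ goes from $0$ to $n$, the rank of $(C_jJ^{-1})[V_1]$ goes from $0$ to $p$ in steps of at most one. Fix $j$ for which it equals $m$, so that $j\ge m>h$. Put

$$X=C_jJ^{-1},\qquad \rho(D)=\operatorname{rank}X[D]\quad(D\subset V).$$

Let $H_0\subset\mathbb R^n$ consist of the vectors whose first $j-h$ coordinates vanish. By (3.1), the first $j-h$ rows of $A_0=R_0J^{-1}$ span a subspace of codimension $h$ in the row space of $X$. Since $A_0[v]\in Z_v(\emptyset)$, it follows that

$$\delta\Big(\sum_{v\in D}Z_v(\emptyset)\ \Big|\ H_0\Big)\ge\rho(D)-h\qquad\text{for all } D\subset V. \tag{3.3}$$

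The **closure** of $D$ is the set of $v$ such that $X[v]$ lies in the range of $X[D]$. It has the same rank $\rho$ as $D$. Although $C_j$ is arbitrary, a closed set of small rank must have a small boundary in the grid.

**LEMMA 3.3.** *Let $T$ be closed, and let $e$ be one of $\pm e_1,\dots,\pm e_d$. At most $\rho(T)$ points $v\in T$ satisfy $v+e\in V\setminus T$.*

**PROOF.** Let $\xi$ be a vector supported in $T$ with $X\xi=0$, and put $u=J^{-1}\xi$. These vectors $u$ form a space of dimension $|T|-\rho(T)$.

The derivative of $C_jJ_t^{-1}\xi$ with respect to $t_w$ is $-u_wX[w]$. By Lemma 3.1 it lies in the range of $X[T]$. Since $T$ is closed, $u_w=0$ for $w\notin T$.

Thus both $u$ and $Ju$ are supported in $T$. The submatrix of $J$ with rows in $V\setminus T$ and columns in $T$ therefore has rank at most $\rho(T)$.

Within this submatrix take the columns $v$ and rows $v+e$ described in the statement. If $J_{v+e,v'}\ne0$, then either $v'=v$ or $\langle v',e\rangle>\langle v,e\rangle$. Ordered by $\langle v,e\rangle$, these rows and columns form a triangular matrix with nonzero diagonal. Its size is at most $\rho(T)$. ∎

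Say that a line of the grid is **split** by $T$ if it meets both $T$ and $V\setminus T$. By Lemma 3.3, a closed set $T$ splits at most $2\rho(T)$ lines parallel to any one axis.

**LEMMA 3.4.**

*(a) A union of three layers has rank at most $4m$.*

*(b) If $d=2$ and $D$ meets at least $m$ layers, then $\rho(D)\ge m/2$.*

*(c) If $D$ contains at least half of some layer, then $\rho(D)\ge m/(4d+5)$.*

**PROOF.** (a) By Lemma 3.3 with $e=e_1$, the closure of $V_1$ contains all but at most $m$ of the lines parallel to $e_1$. This closure has rank $m$ and omits at most $m$ points from each layer.

In (b) and (c), let $T$ be the closure of $D$ and write $\rho=\rho(D)$. We use

$$m=\rho(V_1)\le\rho+|V_1\setminus T|. \tag{3.4}$$

(b) Suppose that $2\rho<m$. The layers are now lines, so some layer meeting $D$ is not split and lies in $T$. Lemma 3.3 with $e=-e_1$ then gives $|V_1\setminus T|\le\rho$. This contradicts (3.4).

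(c) Let $D$ contain half of $V_a$. Choose $v\in V_1$, $w\in V_a$ and $b\in\{1,\dots,k\}$ independently and uniformly. Travel from $v$ to $w$ by changing the first coordinate to $b$, then coordinates $2,\dots,d$ to those of $w$, and finally the first coordinate to $a$.

Each of the $d+1$ lines used is uniform among the $p$ lines in its direction. If $v\notin T$ and $w\in T$, one of them is split. Therefore

$$\frac{|V_1\setminus T|}{p}\cdot\frac12\le\frac{2(d+1)\rho}{p},$$

and (3.4) gives $m\le(4d+5)\rho$. ∎

A **wall** is a union of two consecutive layers. A **diagonal direction** is a vector $f=e_1+e$ with $e\in\{\pm e_2,\dots,\pm e_d\}$. An $f$-line is a set $(v+\mathbb Zf)\cap V$.

The next lemma is the main step. It bounds the spaces spanned along whole lines by the spaces at single points of two walls. The proof uses marching [1] and propagation along diagonals, in the spirit of the recovery of resistor networks from boundary data [6].

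**LEMMA 3.5.** *Let $\Pi^-=V_{a-1}\cup V_a$ and $\Pi^+=V_b\cup V_{b+1}$ be walls, with $a<b$. Let $U\subset V$ lie strictly between them, and let $W$ be disjoint from $V_a\cup\dots\cup V_b$. Let $H\supset H_0$ be a subspace, let $B\subset\Pi^-\cup\Pi^+$, and let $f=e_1+e$ be a diagonal direction.*

*From the $f$-lines that meet $V_b$ one can discard at most $|B|+4m$, so that the remaining lines $\ell$ satisfy*

$$\sum_\ell\delta\Big(\sum_{w\in\ell\cap U}Z_w(W)\ \Big|\ H\Big)\ \le\sum_{v\in(\Pi^-\cup\Pi^+)\setminus B}\delta\big(Z_v(W\cup U)\mid H\big). \tag{3.5}$$

**PROOF.** Let $y$ be a row vector. Since $J_{v+e_1,v}\ne0$, the value $y_{v+e_1}$ is determined by $(yJ)_v$ and the values of $y$ on the two preceding layers. Marching from $\Pi^-$ gives an identity

$$y[V_{b+1}]=\sum_{v\in\Pi^-}y_v\,\theta_v+\sum_{a\le w_1\le b}(yJ)_w\,\psi_w, \tag{3.6}$$

where the row vectors $\theta_v,\psi_w$ are indexed by $V_{b+1}$ and do not depend on $y$.

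Order $V_{b+1}$ by increasing $\langle v,e\rangle$, breaking ties arbitrarily. The *leading point* of a nonzero vector or matrix with these columns is the index of its last nonzero column. For an $f$-line $\ell$ meeting $V_b$, let $\lambda(\ell)$ be its point in $V_b$ translated by $e_1$. Different lines have different points $\lambda(\ell)$.

We claim that $\psi_w$ has leading point $\lambda(\ell)$ for every $w\in\ell\cap U$. This vector is obtained by marching from zero data with a unit source at $w$. On layer $w_1+1+s$, the marched solution is supported within $\ell^1$-distance $s$ of $w+(s+1)e_1$. The only point of that set maximizing $\langle\cdot,e\rangle$ is $w+e_1+sf$. The value there is nonzero for $s=0$, and each further step multiplies it by minus a quotient of two nonzero entries of $K$. Taking $s=b-w_1$ proves the claim.

Let $\mathcal Y$ be the span of the following row vectors:

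- the vectors $\theta_v$ with $v\in B\cap\Pi^-$;
- the vectors $1_v$ with $v\in B\cap V_{b+1}$;
- the vectors $\sum_{a\le w_1\le b}c_w\psi_w$ with $c$ in the row space of $C_j$.

For a vector of the third kind, apply (3.6) to $y=cJ^{-1}$, which lies in the row space of $X$. This expresses the vector as a fixed linear function of $y[\Pi^-\cup V_{b+1}]$. Lemma 3.4(a) therefore gives

$$\dim\mathcal Y\le|B|+4m.$$

The nonzero vectors of $\mathcal Y$ have exactly $\dim\mathcal Y$ different leading points. Discard the lines $\ell$ for which $\lambda(\ell)$ is one of them.

Let $\pi$ be a matrix with kernel $H$. Among the matrices with the same number of rows as $\pi$ and columns indexed by $V_{b+1}$, let $\mathcal N$ consist of those whose rows all lie in $\mathcal Y$. Let $\mathcal E$ be the sum of the spaces

$$\big(\pi Z_v(W\cup U)\big)\theta_v\quad(v\in\Pi^-\setminus B),\qquad \big(\pi Z_v(W\cup U)\big)1_v\quad(v\in V_{b+1}\setminus B).$$

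Then $\dim\mathcal E$ is at most the right side of (3.5).

Take $w\in U$ and $z\in Z_w(W)$, and let $(A',R')$ be given by Lemma 3.2. This pair lies in $\ker\Phi_{W\cup U}(t)$, so $A'[v]\in Z_v(W\cup U)$ for all $v$. On the layers $a,\dots,b$ we have $A'J=R'+z1_w$. Since $H\supset H_0$, (3.1) shows that the rows of $\pi R'$ lie in the row space of $C_j$. Applying (3.6) to the rows of $\pi A'$, we obtain

$$(\pi z)\psi_w\in\mathcal E+\mathcal N. \tag{3.7}$$

For each remaining line $\ell$, choose pairs $(w,z)$ with $w\in\ell\cap U$ and $z\in Z_w(W)$ so that the vectors $\pi z$ form a basis of $\pi\sum_{w\in\ell\cap U}Z_w(W)$. The total number of pairs is the left side of (3.5).

Consider a nontrivial linear combination of the matrices $(\pi z)\psi_w$. Among the lines occurring in it, let $\ell$ have the last point $\lambda(\ell)$. Column $\lambda(\ell)$ of the combination is a nontrivial combination of the basis chosen for $\ell$, and all later columns vanish. The combination thus has leading point $\lambda(\ell)$. Since $\ell$ was not discarded, it does not belong to $\mathcal N$.

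The chosen matrices are therefore independent modulo $\mathcal N$. By (3.7) their number is at most $\dim\mathcal E$. ∎

We can now settle the planar case.

**THEOREM 3.1.** *Let $d=2$ and let $S$ be admissible. For every integer $q$ with $h(S)<q\le k/12$,*

$$\dim S+1\ \ge\ q\,(q-h(S))\,(k-12q). \tag{3.8}$$

*In particular, there is an absolute constant $c>0$ such that $\dim S\ge cn^{3/2}$ whenever $h(S)\le k/13$ and $k$ is sufficiently large.*

**PROOF.** Take $m=2q$ and $U=V_{2q+1}\cup\dots\cup V_{4q}$. The layers $1,\dots,2q$ form $q$ disjoint walls, and so do the layers $4q+1,\dots,6q$. By (3.2) with $W=U$, we can choose one wall from each group so that

$$\sum_{v\in\Pi^-\cup\Pi^+}\dim Z_v(U)\le N/q.$$

Apply Lemma 3.5 with $W=B=\emptyset$, $H=H_0$ and $f=e_1+e_2$. The $k-4q$ lines through the points $(2q+1,i)$, $1\le i\le k-4q$, all reach $\Pi^+$. At most $8q$ of them are discarded.

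Each remaining one meets $U$ in $m$ different layers. By Lemma 3.4(b) and (3.3), it contributes at least $q-h$ to the left side of (3.5). Hence $(k-12q)(q-h)\le N/q$, which gives (3.8).

For the last assertion take $q=\lfloor2k/25\rfloor$. ∎

For $d\ge3$ one application of Lemma 3.5 is not enough. A line has at most $k$ points, so (3.3) gives it rank at most $k$, whereas we need rank close to $k^{d-1}$.

We therefore alternate Lemma 3.5 with the following weak analogue, for subspaces, of the Loomis–Whitney inequality [15]. If lines span small spaces, then single points carry much smaller spaces once a common part is removed.

**LEMMA 3.6.** *Let $Y_v$, $v\in\{1,\dots,r\}^d$, be subspaces of a finite-dimensional space. Put $\gamma=2^{d-1}$ and*

$$\Lambda=\sum_\ell\dim\sum_{v\in\ell}Y_v,$$

*where $\ell$ runs through all lines parallel to an axis. For every integer $q\ge1$ there is a subspace $G$ such that*

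$$\dim G\le\frac{3q^\gamma\Lambda}{r^{d-1}},\qquad\sum_v\delta(Y_v\mid G)\le\frac{3r\Lambda}{q}.$$

**PROOF.** For any subspaces $Y_0,\dots,Y_s$,

$$\sum_i\delta\Big(Y_i\ \Big|\ \sum_{l\ne i}Y_l\Big)\le\sum_i\delta\Big(Y_i\ \Big|\ \sum_{l<i}Y_l\Big)=\dim\sum_iY_i.$$

By symmetry, independent uniform points $w_0,\dots,w_s$ of a line $\ell$ therefore satisfy

$$\mathbb E\,\delta(Y_{w_0}\mid Y_{w_1}+\dots+Y_{w_s})\le\frac1{s+1}\dim\sum_{v\in\ell}Y_v. \tag{3.9}$$

Put $q_i=q^{2^{i-1}}$, so that $q_1\cdots q_{i-1}=q_i/q$. Choose a uniform point $v$ of the cube and, for each $i$, a list $I_i$ of $q_i$ uniform elements of $\{1,\dots,r\}$. All choices are independent. Let $G_i$ be the sum of the spaces $Y_w$ over

$$w\in I_1\times\dots\times I_i\times\{v_{i+1}\}\times\dots\times\{v_d\}.$$

Thus $G_0=Y_v$, while $G=G_d$ does not depend on $v$.

Let $\Lambda_i$ be the part of $\Lambda$ that comes from direction $i$. The space $G_{i-1}$ is a sum of $q_i/q$ spaces $Y_w$, counted with multiplicity. For each of them, the line through $w$ in direction $i$ is uniform, and $G_i$ contains the spaces at $q_i$ further independent uniform points of that line. By (3.9),

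$$\mathbb E\,\delta(G_{i-1}\mid G_i)\le\frac{\Lambda_i}{q\,r^{d-1}}.$$

Summing over $i$ and multiplying by $r^d$ gives $\mathbb E\sum_v\delta(Y_v\mid G)\le r\Lambda/q$.

Also, $G$ lies in the sum of the spaces spanned by $q_1\cdots q_{d-1}\le q^\gamma$ uniform lines in direction $d$. Hence $\mathbb E\dim G\le q^\gamma\Lambda/r^{d-1}$. By Markov's inequality, both asserted bounds hold with positive probability. ∎

**THEOREM 3.2.** *For each $d\ge3$ there is a constant $c_d$ with the following property. If $k$ is sufficiently large, $S$ is admissible and $h(S)\le k^{d-1}/(\log k)^{c_d}$, then*

$$\dim S\ge\frac{k^{2d-1}}{(\log k)^{c_d}}.$$

**PROOF.** *Parameters.* Put $\kappa=4d+5$, $\gamma=2^{d-1}$ and

$$\eta_{s+1}=\eta_s^{1+1/(4\gamma)},\qquad\varepsilon_s=\eta_s^{-2\gamma}.$$

Choose $\eta_0\ge(24d)^2$, depending only on $d$, so large that

$$\sum_{s\ge0}6d\,\eta_s^{-\gamma}\le\frac1{3\kappa}. \tag{3.10}$$

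Let $\nu$ be the first index with $\varepsilon_\nu<k^{-2d}$. Then $\nu=O(\log\log k)$. Set

$$m=\Big\lfloor\frac{p}{2(14d)^\nu}\Big\rfloor,\qquad \beta_s=(14d)^sm,$$

and let $r$ be the largest even integer with

$$2^{\nu+1}r\,k^{d-2}\le m. \tag{3.11}$$

For large $k$ we have $m\ge p/(\log k)^{O(1)}$ and $r\ge k/(\log k)^{O(1)}$. It therefore suffices to derive a contradiction from

$$h\le\frac m{2\kappa},\qquad N\le\tfrac12\varepsilon_0\,m\,r^d. \tag{3.12}$$

*The induction.* Starting at $V_1$, take consecutive slabs $U_1,\dots,U_{2^{\nu+1}-1}$ of $r$ layers each. They fit in the grid by (3.11). The *level* of $U_i$ is the exponent of $2$ in $i$. Let $W_s$ be the union of the slabs of level greater than $s$, so that $W_\nu=\emptyset$.

For $s=0,\dots,\nu$ we construct a subspace $H_s\supset H_0$ and one wall in each slab of level $s$. In each of these walls at most $\beta_s$ points are called exceptional. We require that

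$$\sum_v\delta(Z_v(W_s)\mid H_s)\le\varepsilon_s\,m\,r^{d-1}, \tag{3.13}$$

where $v$ runs through the nonexceptional points of all these walls. For $s<\nu$ we also require that

$$H_s\subset H_{s+1},\qquad\dim H_{s+1}-\dim H_s\le6d\,\eta_s^{-\gamma}m. \tag{3.14}$$

For $s=0$ we use the space $H_0$ already defined, and no exceptional points. Each slab consists of $r/2$ disjoint walls. In every slab of level zero, choose the wall with the least sum of $\dim Z_v(W_0)$. By (3.2) the total is at most $2N/r$. So (3.12) gives (3.13).

Suppose that stage $s<\nu$ is complete, and let $U_i$ have level $s+1$. The slabs $U_{i-2^s}$ and $U_{i+2^s}$ have level $s$, and $U_i$ is the only slab of higher level between them. We can thus apply Lemma 3.5 to their walls, with

$$U=U_i,\qquad W=W_{s+1},\qquad H=H_s,$$

and with $B$ the set of exceptional points of the two walls. We do so for each of the $d$ directions

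$$f_1=e_1-e_2,\qquad f_l=e_1+e_l\quad(2\le l\le d).$$

Call a point of $U_i$ exceptional if one of its $d$ lines is discarded or leaves the grid before reaching the second wall. In one layer and for one direction, the first event concerns at most $2\beta_s+4m$ points. By (3.11), the second concerns at most $m$ points. Every wall in $U_i$ therefore has at most

$$2d(2\beta_s+5m)\le14d\,\beta_s=\beta_{s+1}$$

exceptional points.

For this slab, put $Y_v=(Z_v(W_{s+1})+H_s)/H_s$ at its nonexceptional points, and $Y_v=0$ at all other points of $\mathbb Z^d$. The vectors $f_1,\dots,f_d$ are independent. Partition each coset of the lattice they generate into the standard array of translates of

$$\{a_1f_1+\dots+a_df_d:\ 1\le a_l\le r\},$$

and call these translates cells. Each cell is a cube as in Lemma 3.6, with axes $f_1,\dots,f_d$.

An $f_l$-line meets $U_i$ in at most $r$ consecutive points, which lie in at most two cells. Moreover, $W_{s+1}\cup U_i\subset W_s$, and each wall of level $s$ is used for only one slab of level $s+1$. By (3.5) and (3.13), the numbers $\Lambda$ for all cells and all slabs of level $s+1$ therefore add up to at most

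$$2d\,\varepsilon_s\,m\,r^{d-1}.$$

Apply Lemma 3.6 in each cell with $q=\lfloor\eta_s\rfloor$, and let $H_{s+1}/H_s$ be the sum of the resulting spaces $G$. Its dimension is at most $6d\,q^\gamma\varepsilon_sm\le6d\,\eta_s^{-\gamma}m$. This proves (3.14).

The sum of $\delta(Z_v(W_{s+1})\mid H_{s+1})$ over the nonexceptional points of the slabs of level $s+1$ is at most $6d\,\varepsilon_smr^d/q$. In each slab choose the best of its $r/2$ disjoint walls. The sum over the chosen walls is at most

$$\frac{12d\,\varepsilon_s}{q}\,mr^{d-1}\le24d\,\eta_s^{-2\gamma-1}\,mr^{d-1}\le\eta_s^{-2\gamma-1/2}\,mr^{d-1}=\varepsilon_{s+1}\,mr^{d-1}.$$

This proves (3.13) for $s+1$.

*The contradiction.* For $s=\nu$ the right side of (3.13) is less than one. Hence $Z_v(\emptyset)\subset H_\nu$ at every nonexceptional point of the last wall.

Let $D$ be the set of these points in one layer of that wall. Since $\beta_\nu\le p/2$, Lemma 3.4(c) applies to $D$. Together with (3.3), (3.12), (3.14) and (3.10), it gives

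$$\frac m{2\kappa}\le\rho(D)-h\le\dim H_\nu-\dim H_0\le\frac m{3\kappa},$$

which is impossible. ∎

## 4. SOME CONSEQUENCES FOR THE FAMILY

### A. UNRESTRICTED MANIFOLDS

A method can avoid the bounds of Section 3 by having large bandwidth, as Schubert's method does. The following lemma shows that it then pays in the elimination. It is a directed counterpart of known relations between elimination, separators and pathwidth [3, 14].

**LEMMA 4.1.** *Every linear manifold $S$ satisfies $h(S)\le15\,\varphi(S)^{1/3}$.*

**PROOF.** The proof is given in the Appendix.

**THEOREM 4.1.** *Fix $d\ge2$ and let $k$ be sufficiently large. Every admissible manifold satisfies (1.4), with positive constants that depend only on $d$. In particular, (1.4) holds for every member of Martínez's family that satisfies (1.3) for a grid system (2.1).*

*If $J(x^*)$ is positive definite, the least value of $\dim S+\varphi(S)$ among the members satisfying the hypotheses of [16] is $\Theta(n^{3/2})$ for $d=2$. For $d\ge3$ it lies between $n^{2-1/d}/(\log n)^{c_d}$ and $4d\,n^{2-1/d}$.*

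**PROOF.** Let $d=2$. If $h(S)\le k/13$, apply Theorem 3.1. Otherwise Lemma 4.1 gives $\varphi(S)\ge(k/195)^3$.

Let $d\ge3$. If Theorem 3.2 does not apply, Lemma 4.1 gives

$$\varphi(S)\ge\frac{k^{3d-3}}{15^3(\log k)^{3c_d}}.$$

Since $3d-3>2d-1$, this exceeds $k^{2d-1}$ for large $k$.

The upper bounds are (2.4). ∎

### B. SPECIAL STRUCTURES

Theorems 3.1 and 3.2 do not depend on how the systems with matrix $R$ are solved. Each of the following structures for $R$, in any fixed bases, gives $h(S)\le b$:

- at most $b$ nonzero diagonals next to the main one on one side;
- block triangular form with diagonal blocks of order at most $b$;
- triangular form bordered by $b$ dense rows and $b$ dense columns.

In the last case, one makes the triangular part lower triangular and puts the dense columns first and the dense rows last.

On the planar grid, bandwidth at most $k$ is available with $\dim S=O(n)$ by Example 1. Any of these structures with $b\le k/13$ requires $\dim S=\Omega(n^{3/2})$. By Example 2, that order of dimension already suffices to make $R$ triangular when $J(x^*)$ is positive definite. Thus narrowing the band from $k$ to $k/13$ costs as much, up to a constant, as removing it.

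## 5. FINAL REMARKS

General linear manifolds can be far more economical than sparsity patterns, as Example 3 shows. For the grid systems (2.1), however, they improve on the bound (2.4) for Chadee's method by at most a constant in the plane, and by at most logarithmic factors in higher dimensions. This conclusion does not depend on the norms or the weight used in the projection (1.2). It holds although only the diagonal of the Jacobian varies, and although the manifold may be designed for one particular $F$.

The bounds concern manifolds that represent nearby Jacobians exactly, as (1.3) requires. The quantity $\dim S+\varphi(S)$ measures the work per iteration of an implementation that rewrites the coordinates of $(A,R)$ and factors $R$ by classical sparse elimination. It is not a lower bound for limited-memory implementations, for fast matrix multiplication, or for other ways of solving with $R$. In particular, it does not exclude the proposal in [16, Section 4.D] to solve with $R$ iteratively when its bandwidth is large.

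We have not optimized the constants. We do not know whether the logarithmic loss for $d\ge3$ can be removed.

## APPENDIX. PROOF OF LEMMA 4.1

Call a directed graph on an ordered set *filled* if it is closed under (2.3), and call $\sum_j\ell_ju_j$ its cost. Induced subgraphs of a filled graph are filled. The costs of disjoint induced subgraphs add up to at most the cost of the whole graph.

In a filled graph, a simple path whose interior vertices are smaller than both ends yields an arc from its first vertex to its last. This follows by repeatedly applying (2.3) at the least interior vertex.

Given any new ordering of the vertices, consider for each initial segment the number of vertices outside it that receive an arc from it. The *width* of the ordering is the largest of these numbers. We prove, by induction on $\varphi$, that a filled graph of cost $\varphi$ has an ordering of width at most $15\varphi^{1/3}$.

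If $\varphi=0$, the graph is acyclic, because the least vertex of a cycle has $\ell_ju_j\ge1$. There is then an ordering of width zero.

Let $\varphi\ge1$ and $\omega=\varphi^{1/3}$. Call a vertex set *heavy* if it induces a strongly connected graph of cost greater than $\varphi/2$. Any two heavy sets intersect. We construct a set $T$ of at most $3\omega$ vertices that meets every heavy set.

Let $T_0=\{j:\min(\ell_j,u_j)>\omega\}$. Then $|T_0|\le\omega$. If $T_0$ meets every heavy set, take $T=T_0$.

Otherwise choose a heavy set $D$ disjoint from $T_0$ whose largest vertex $j$ is as small as possible. Consider the in-neighbors of $j$ greater than $j$, and the out-neighbors of $j$ greater than $j$. Let $T_1$ be the smaller of these two sets. Since $j\notin T_0$, we have $|T_1|\le\omega$. Put $T=T_0\cup T_1\cup\{j\}$.

Suppose that a heavy set $D'$ misses $T$. By the choice of $j$, it contains a vertex $l>j$. The set $D\cup D'$ is strongly connected and misses $T_1$. On a simple path from $j$ to $l$ within it, the first vertex greater than $j$ is an out-neighbor of $j$. On a simple path from $l$ to $j$ within it, the last vertex greater than $j$ is an in-neighbor of $j$. One of these two vertices belongs to $T_1$, a contradiction.

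After $T$ is removed, each strong component therefore has cost at most $\varphi/2$. Order each component by the induction hypothesis. Arrange the components so that arcs between them go from later to earlier ones, and put $T$ last. The width is at most

$$3\varphi^{1/3}+15(\varphi/2)^{1/3}\le15\varphi^{1/3}.$$

This completes the induction.

Finally, apply the result to a filled graph that attains $\varphi(S)$, and permute the rows of $PRQ$ into the ordering obtained. The first $i$ rows then have their nonzero entries in a fixed set of at most $i+15\varphi(S)^{1/3}$ columns. Numbering the columns in order of first appearance gives (2.2) with $h\le15\varphi(S)^{1/3}$. ∎
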